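\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\SSS}{\mathcal{S}}
\DeclareMathOperator{\inp}{in}
\DeclareMathOperator{\sco}{sc}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{A characterization of smooth marginal log-linear parametrizations}
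\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A marginal log-linear (MLL) parametrization assigns to each interaction in a contingency table a margin in which to measure it. Hierarchical assignments are known to be smooth, as are some cyclic ones. We determine exactly which assignments are smooth for all numbers of levels and all linear identifiability constraints. They are those which can be reduced to a single block by repeatedly contracting cycles, a test that is polynomial in the number of interactions. For coding-free assignments, which include all those built from heads and tails, the criterion is exact under the usual sum-to-zero constraints, and its failure means that distinct positive distributions can have the same parameters. We also determine which coding-free assignments are both smooth and variation independent.
\end{abstract}

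\section{Introduction}

The log-linear expansion of a contingency table has one term, or \emph{effect}, for each non-empty set of variables. A marginal log-linear (MLL) parametrization computes each term in a marginal table chosen by the analyst. \citet{br02} proved that the result is smooth if it is \emph{hierarchical}, meaning that the margins can be ordered so that every effect is computed in the first margin containing it. Most applications rest on this theorem, because it makes models defined by linear constraints into curved exponential families \citep{rbn10,rb23}. For example, \citet{er13} attach to each head $H$ of a mixed graph, with tail $T$, the effects lying between $H$ and $H\cup T$. These are computed in the margin $H\cup T$, and acyclicity of the graph supplies the ordering.

Such an ordering is not always needed. Motivated by loops of conditional independences, \citet{forcina12} and \citet{evans15} found smooth parametrizations which are not hierarchical. Evans conjectured that it is enough for each effect to be used exactly once. The question we answer is which assignments of effects to margins actually work.

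To see what is at stake, consider four variables and the following two collections.
\begin{center}
\begin{tabular}{l|r|l|l}
 & margin & effects & information supplied\\ \hline
both & 123 & 3, 13, 23, 123 & $p_{3|12}$\\
both & 34 & 4, 34 & $p_{4|3}$\\
both & 14 & 1, 14 & $p_{1|4}$\\
both & 12 & 12 & odds ratios of $p_{12}$\\ \hline
$\PP_1$ only & 24 & 2, 24 & $p_{2|4}$\\
$\PP_2$ only & 2 & 2 & $p_2$
\end{tabular}
\end{center}
Every effect not listed is computed in its own margin. Neither collection is hierarchical, and each contains a loop passing through the odds ratios of $p_{12}$. We will see that $\PP_1$ is always smooth, whereas $\PP_2$ need not even determine the distribution. In $\PP_1$ the two margins of the table $p_{12}$ come from a common source. In $\PP_2$ they come from different sources, and a table with fixed odds ratios can magnify a disagreement between them without bound. The magnified error then travels round the loop and sustains itself.

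We show that this example is representative. Among parametrizations which do not depend on the coding of the interactions, feedback of this kind is the only obstruction to smoothness (Theorem \ref{thm:free}). In general, a parametrization is smooth for all state spaces and all codings if and only if a simple contraction algorithm succeeds (Theorem \ref{thm:main}).

Section \ref{sec:mll} sets up MLL parameters under general codings, and Section \ref{sec:modules} describes the algorithm. The characterization is stated in Section \ref{sec:smooth}, with examples and a comparison with earlier results. Section \ref{sec:vi} treats variation independence. The proof of necessity, which is the main part of the work, occupies Section \ref{sec:proofs}.

\section{Marginal Log-Linear Parameters}\label{sec:mll}

Let $V$ be a finite set, and let $X_v$, $v\in V$, be variables with finitely many levels, at least two each. Their joint distribution $p$ is strictly positive and has margins $p_M$. We write $\EE$ for the family of effects, that is, of non-empty subsets of $V$, and $\F(D)$ for the space of real functions of $x_D$.

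\begin{definition}
A \emph{coding} is a choice, for each $L\in\EE$, of a subspace $E_L$ such that
\[
\F(L)=E_L\oplus\sum_{K\subsetneq L}\F(K).
\]
Let $E_\emptyset$ be the constants. Then $\F(M)=\bigoplus_{L\subseteq M}E_L$, and we write $\Pi_L$ for the projection on $E_L$ in this decomposition. The \emph{MLL parameter} for the effect $L$ in the margin $M\supseteq L$ is $\lambda_L^M=\Pi_L\log p_M$.
\end{definition}

A coding is thus a system of linear identifiability constraints. The \emph{sum-to-zero} coding takes $E_L$ to be the functions in $\F(L)$ which sum to zero over each argument. Other codings come from baseline categories, or from orthogonality with respect to any positive reference distribution. For $\A\subseteq\EE$ we put $H(\A)=E_\emptyset\oplus\bigoplus_{L\in\A}E_L$.

\begin{definition}
A \emph{complete collection} $\PP$ assigns to each effect $L$ one margin $m(L)\supseteq L$. Its parameter map is $\lambda_\PP(p)=(\lambda_L^{m(L)})_{L\in\EE}$. The map is \emph{smooth} if it is a diffeomorphism from the open simplex onto an open subset of $\bigoplus_{L\in\EE}E_L$.
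\end{definition}

Only complete collections need be considered. Omitting an effect leaves it undetermined, and repeating one in two margins destroys smoothness \citep[Theorem 3]{br02}.

For a function $f$, put $f_M=\Ex_p[f\mid X_M]$. If $p$ is perturbed in the direction $pf$, then $\log p_M$ has derivative $f_M$. So the Jacobian of $\lambda_\PP$ is non-singular at $p$ precisely when the equations
\begin{equation}\label{eq:ker}
\Pi_L f_{m(L)}=0
\end{equation}
for all $L\in\EE$ have only constant solutions. In that case we call $\PP$ \emph{regular} at $p$. The map $\lambda_\PP$ is smooth if and only if it is injective and $\PP$ is regular everywhere.

\subsection{Coding-Free Collections}

\begin{definition}
A complete collection is \emph{coding-free} if
\[
L\subseteq K\subseteq m(L)\quad\Longrightarrow\quad m(K)=m(L).
\]
For each of its margins $M$ we then define
\[
\DD_M=\{\emptyset\}\cup\{D\in\EE : D\subseteq M,\ m(D)\neq M\},\qquad H_M=\sum_{D\in\DD_M}\F(D).
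\]
\end{definition}

The family $\DD_M$ is closed under taking subsets, and the parameters computed in $M$ are coordinates for $\log p_M$ modulo $H_M$. Since $H_M$ does not depend on the coding, a change of coding merely applies an invertible linear map to $\lambda_\PP$.

\begin{example}
Hierarchical collections are coding-free. So is any partition of $\EE$ into intervals $\{L: H\subseteq L\subseteq H\cup T\}$, each computed in $H\cup T$. This is the construction of \citet{er13}, with no requirement that the heads and tails come from an acyclic graph.

The effects in the margin $A\cup C$ which meet $A$ describe the conditional distribution $p_{A|C}$. Those in $A\cup B\cup C$ which meet both $A$ and $B$ vanish exactly when $X_A$ and $X_B$ are independent given $X_C$ \citep[Lemma 1]{rbn10}. Any disjoint families of these two kinds become a coding-free collection when each remaining effect is given its own margin.
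\end{example}

\section{Modules and Reducibility}\label{sec:modules}

Fix a complete collection. The \emph{margins of} a family $\A\subseteq\EE$ are the sets $m(L)$, $L\in\A$.

\begin{definition}
A non-empty family $\A\subseteq\EE$ is a \emph{module} if every effect outside $\A$ is contained either in all the margins of $\A$ or in none. The effects outside $\A$ which are contained in all of them are its \emph{inputs}, $\inp(\A)$. Its \emph{scope} $\sco(\A)=\A\cup\inp(\A)$ consists of the effects contained in at least one of its margins.
\end{definition}

Every single effect is a module, and $\EE$ is a module without inputs. If two modules overlap, their union and intersection are modules.

\begin{definition}
A module $\B$ \emph{covers} a disjoint module $\A$ if $\inp(\A)\subseteq\sco(\B)$. A \emph{cycle} is a sequence of disjoint modules $\A_1,\ldots,\A_k$, $k\geq2$, in which $\A_{i+1}$ covers $\A_i$ for each $i$ modulo $k$.

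A module is \emph{reducible} if it is a single effect, or the union of a cycle of reducible modules. The collection is reducible if $\EE$ is.
\end{definition}

An effect outside a cycle which is an input of $\A_i$ is also an input of $\A_{i+1}$. Hence the union of a cycle is a module, with inputs $\bigcap_i\inp(\A_i)$. Reducibility can be tested greedily.

\begin{lemma}\label{lem:greedy}
Partition a module $\SSS$ into single effects, and merge cycles in any order until none is left. Call the resulting parts \emph{blocks}. Then every reducible module contained in $\SSS$ lies within one block. In particular, $\SSS$ is reducible if and only if there is only one block.
\end{lemma}

\begin{proof}
By induction, take a cycle whose members $\A_i$ lie within blocks $\B_i$. Then
$\inp(\B_i)\subseteq\inp(\A_i)\subseteq\sco(\A_{i+1})\subseteq\sco(\B_{i+1})$.
If the $\B_i$ were not all equal, some of them would form a cycle.
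\end{proof}

The test involves at most $|\EE|$ searches for a directed cycle, so its cost is polynomial in $|\EE|$.

\begin{example}\label{ex:red}
Effects sharing a margin form a cycle, so they can always be merged into a group. In a hierarchical collection, the union of the first $i$ groups is a module without inputs, and it forms a cycle with the next group. Hierarchical collections are therefore reducible.

In $\PP_1$, the groups $\{1,14\}$ and $\{2,24\}$ both have the single input $4$, so they merge. Then
\[
\{1,14,2,24\},\quad\{4,34\},\quad\{3,13,23,123\},\quad\{12\}
\]
is a cycle whose union has no inputs. The other effects can be absorbed in order of size, so $\PP_1$ is reducible. In $\PP_2$ the algorithm halts with more than one block.
\end{example}

\begin{lemma}\label{lem:dim}
Suppose $\PP$ is regular at $p$, and let $\SSS$ be a module. The functions satisfying \eqref{eq:ker} for all $L\in\SSS$ are exactly those in $H(\inp\SSS)\oplus H(\sco\SSS)^\perp$, the complement being taken in $L^2(p)$.
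\end{lemma}

\begin{proof}
These functions are solutions, and they form a space of codimension $\sum_{L\in\SSS}\dim E_L$. By regularity, this is also the rank of the equations.
\end{proof}

\section{Smooth Parametrizations}\label{sec:smooth}

Our first result applies to every complete collection.

\begin{theorem}\label{thm:main}
A complete collection is smooth for all finite state spaces and all codings if and only if it is reducible.
\end{theorem}

Sufficiency follows from the next proposition, applied to $\A=\EE$. Since $m(V)=V$, part (i) then gives regularity and part (ii) gives injectivity. Necessity is proved in Section \ref{sec:end}.

\begin{proposition}\label{prop:suff}
Let $\A$ be a reducible module, and use any coding.
\begin{itemize}
\item[(i)] If \eqref{eq:ker} holds for all $L\in\A$, then the functions $f_{m(L)}$, $L\in\A$, are all equal to one element of $H(\inp\A)$.
\item[(ii)] If $\lambda_L^{m(L)}(q)=\lambda_L^{m(L)}(p)$ for all $L\in\A$, then the same conclusion holds for the functions $\log(q_{m(L)}/p_{m(L)})$.
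\end{itemize}
\end{proposition}

\begin{proof}
For a single effect this is immediate. Let $\A$ be the union of a cycle, and by induction let $g_i\in H(\inp\A_i)$ be the common function for $\A_i$. Because $\A_{i+1}$ covers $\A_i$, the function $g_i$ is a sum of terms each depending on just one margin of $\A_{i+1}$.

In case (i) this gives $\Ex g_i^2=\Ex g_if=\Ex g_ig_{i+1}$. Summing over $i$ yields $\sum_i\Ex(g_i-g_{i+1})^2=0$.

In case (ii), $q_i=pe^{g_i}$ is a probability distribution which agrees with $q$ on every margin of $\A_i$. The Kullback--Leibler divergence therefore satisfies
\[
\mathrm{KL}(q_{i+1}\,\|\,q_i)=\Ex_{q_{i+1}}(g_{i+1}-g_i)=\Ex_qg_{i+1}-\Ex_qg_i .
\]
These non-negative numbers sum to zero, so each is zero.

In both cases the $g_i$ coincide, and so lie in $\bigcap_iH(\inp\A_i)=H(\inp\A)$.
\end{proof}

It follows that every non-empty model defined by affine constraints on a reducible collection is a curved exponential family, with codimension equal to the rank of the constraints. This applies in particular to any list of conditional independences whose parameters can be included, without repetition, in a reducible collection.

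\subsection{Feedback}

For coding-free collections there is no need to vary the coding, and the obstruction can be named.

\begin{definition}
Let $M$ be a margin of a coding-free collection. Two distinct maximal elements $F_1,F_2$ of $\DD_M$ form a \emph{feedback pair} if every module containing $F_1$ and $F_2$ also contains $F_1\cup F_2$.
\end{definition}

The smallest module containing $F_1$ and $F_2$ is found by repeatedly adding any effect which lies in some, but not all, of the margins obtained so far.

\begin{theorem}\label{thm:free}
Let $\PP$ be complete and coding-free, and use the sum-to-zero coding or any other. The following are equivalent:
\begin{itemize}
\item[(a)] $\PP$ is reducible;
\item[(b)] $\lambda_\PP$ is smooth for all finite state spaces;
\item[(c)] $\PP$ is regular at every positive distribution on every finite state space;
\item[(d)] $\lambda_\PP$ is injective for all finite state spaces;
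\item[(e)] $\PP$ has no feedback pair.
\end{itemize}
\end{theorem}

The proof is completed in Section \ref{sec:end}. The equivalence of (c) and (d) says that, for this class, local and global identifiability stand or fall together.

\begin{example}
In $\PP_2$ the effects $1$ and $2$ are a feedback pair for the margin $12$: a module containing them must contain $4$, then $3$, then $12$. Here is a singular point with a $24\times24\times2\times2$ table.

Let $X_1$ be uniform on $\mathbb{Z}_{24}$ and $X_2=X_1+T$, where $T$ is independent of $X_1$, symmetric and of full support. Put $\omega=\pi/12$ and $\rho=\Ex\cos\omega T$. Let $X_3=\pm1$ satisfy
\[
\Ex[X_3\mid X_1,X_2]=\tfrac23\{\cos\omega X_1+\sgn(\sin\omega T)\sin\omega X_1\},
\]
and let $X_4=\pm1$ satisfy $\Ex[X_4\mid X_1,X_2,X_3]=\kappa X_3$. For $g=\cos\omega X_1-\rho\cos\omega X_2$ we find
\[
g_2=0,\qquad g_1=(1-\rho^2)\cos\omega X_1,\qquad c\equiv\Ex gX_3=\tfrac13(1-\rho^2+\rho\,\Ex|\sin\omega T|).
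\]
The signed measures $g\,p_{123}$, $cX_3\,p_{34}$ and $c\kappa X_4\,p_{14}$ agree on their overlaps if $\tfrac23c\kappa^2=1-\rho^2$. As $T$ concentrates on $\pm1$, the ratio $\tfrac23c/(1-\rho^2)$ tends to $\tfrac29(1+\cot\omega)>1.05$, so this can be achieved with $\kappa<1$.

Consistent signed margins always extend to a signed table, say $pf$. This $f$ satisfies \eqref{eq:ker} for the ten effects of $\PP_2$ listed in the Introduction. They form a module without inputs, but $f_{123}=g$ is not constant. By Lemma \ref{lem:dim}, $\PP_2$ is not regular at $p$.
\end{example}

\begin{example}
\citet[Example 5.5 of the arXiv version]{evans15} leaves open the smoothness of the collection
\begin{center}
\begin{tabular}{r|c|c|c|c|c|c|c}
margin & 14 & 23 & 123 & 124 & 134 & 234 & 1234\\ \hline
effects & 1, 4, 14 & 2, 3, 23 & 12, 123 & 24, 124 & 13, 134 & 34, 234 & 1234
\end{tabular}
\end{center}
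It is coding-free. A module containing $13$ and $23$ must contain $34$, $24$, $12$ and $123$ in turn, so these two effects are a feedback pair. For suitable numbers of levels the parameters therefore fail to determine the distribution.
\end{example}

\subsection{Relationship To Prior Work}

The closest work is that of \citet{evans15}, who writes for binary variables and obtains sufficient conditions by transferring effects between margins, by fixed point arguments and by Markov chain theory. Sufficiency in Theorem \ref{thm:main} includes the hierarchical case \citep[Theorem 2]{br02} and the case of two margins \citep{forcina12}. It also includes Evans's nested margins and his cycles of conditional distributions, which are cycles in our sense. The collection $\PP_1$ shows that a cycle may pass through odds ratios as well. We know of no published necessary condition beyond completeness.

Several tools are borrowed. Modules are a one-sided version of those in the modular decomposition of graphs \citep{gallai67}. Proposition \ref{prop:suff}(ii) rests on the Pythagorean identity for divergences \citep{csiszar75}, and summing information around a cycle is an idea of \citet{studeny92}. Section \ref{sec:proofs} uses additive secret sharing \citep{isn89} and the Myhill--Nerode equivalence for automata \citep{nerode58}.

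Three limits of the results should be noted. First, they quantify over state spaces, and do not classify collections for a fixed number of levels. Second, a singular parametrization may still have smooth sub-models. Third, if a collection is not coding-free and one coding is fixed, then reducibility is sufficient but not necessary for regularity.

For an example of the last point, let $V=123$, $m(1)=13$, $m(2)=23$, and $m(L)=V$ otherwise. This collection is not reducible. Under the sum-to-zero coding, however, \eqref{eq:ker} gives $f=a(x_1)+b(x_2)$, where up to constants each of $a$ and $b$ is minus a strictly positive average of the other. Comparing their ranges shows that $f$ is constant. Theorem \ref{thm:main} says that regularity of this kind never survives all changes of coding.

\section{Variation Independence}\label{sec:vi}

A hierarchical collection is \emph{ordered decomposable} if it has a hierarchical ordering in which the maximal members of each initial segment of margins have the running intersection property. \citet[Theorem 4]{br02} proved that a complete hierarchical collection is variation independent, so that $\lambda_\PP$ is onto, exactly when it is ordered decomposable. For coding-free collections the hierarchical hypothesis can be removed.

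\begin{theorem}
Let $\PP$ be complete and coding-free. Then $\lambda_\PP$ is a bijection onto $\bigoplus_{L\in\EE}E_L$ for all finite state spaces if and only if $\PP$ is hierarchical and ordered decomposable.
\end{theorem}

\begin{proof}
By the result just quoted, it suffices to rule out collections which are not hierarchical. For distinct margins draw $M\to M'$ if some effect computed in $M$ is contained in $M'$. A collection which is not hierarchical has a directed cycle. Take a shortest one, $M_1\to\cdots\to M_k\to M_1$, with $m(D_i)=M_i$ and $D_i\subseteq M_{i+1}$. Then $m(D_{i-1}\cup D_i)=M_i$, which forces $k\geq3$. By minimality, $M_i$ contains no $D_j$ other than $D_{i-1}$ and $D_i$.

Let $X_v$ be a vector of signs, one for each $i$ with $v\in D_i$ and one spare. Let $S_i$ be the product of the signs labelled $i$. In the sum-to-zero coding, prescribe the value $\beta_iS_{i-1}S_i$ for the effect $D_{i-1}\cup D_i$, and zero for all other effects.

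These values are invariant under all changes of sign which preserve every $S_i$ or reverse every $S_i$. If $\lambda_\PP$ is bijective, the corresponding distribution has the same invariance. Then $p_{M_i}$ is a function of $S_{i-1}S_i$, and so $\Ex S_{i-1}S_i=\tanh\beta_i$. Let $\beta_1\to-\infty$ and the other $\beta_i\to\infty$. This contradicts $\prod_iS_{i-1}S_i=1$.
\end{proof}

\section{Proofs}\label{sec:proofs}

We first show how to place auxiliary variables at prescribed effects, and how to pass a perturbation along a chain of them. We then magnify the perturbation and feed it back. Finally we show that every irreducible collection admits one of two such constructions.

\subsection{Located Variables}

Let $Z=(Z_1,\ldots,Z_r)$ be finite-valued variables, each with a \emph{location} $\ell_i\in\EE$. Write $Z[D]$ for those with $\ell_i\subseteq D$. If $w$ is a table for $Z$, write $w_M$ for its margin over $Z[M]$.

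\begin{lemma}\label{lem:share}
There is a state space for $X_V$, on which each $Z_i$ is a function of $X_{\ell_i}$, with the following property. Every positive distribution $w$ for $Z$ is induced by a positive distribution $p$ such that, for all $M$ and $f$,
\[
p_M=c_Mw_M,\qquad \Ex_p[f(Z)\mid X_M]=\Ex_w[f(Z)\mid Z[M]],
\]
where the constants $c_M$ do not depend on $w$. If $Z_i$ takes the values $\pm1$, it lies in $E_{\ell_i}$ for the sum-to-zero coding.
\end{lemma}

\begin{proof}
Identify the range of $Z_i$ with a cyclic group. Independently for each $i$, draw one share for each $v\in\ell_i$, uniformly subject to the shares having sum $Z_i$. Let $X_v$ consist of its shares and an independent fair coin. Incomplete sets of shares are uniform and independent of $Z$, which gives the displayed formulae. A $\pm1$ variable is the product of its shares, and so sums to zero over each $x_v$, $v\in\ell_i$.
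\end{proof}

\subsection{Passing a Perturbation Along a Chain}

Let $\PP$ be any complete collection. For a sequence of effects $D_0,\ldots,D_k$, possibly with repetitions, define functions on the margins by
\[
\gamma_0(M)=\one\{D_0\subseteq M\},\qquad
\gamma_j(M)=\begin{cases}\gamma_{j-1}(m(D_j))&\text{if }D_j\subseteq M,\\ \gamma_{j-1}(M)&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:word}
Let $K,K',D_0$ be effects. Suppose that $D_0$ is contained in some, but not all, of the margins of the smallest module containing $K$ and $K'$. Then there are $k\geq0$ and effects $D_1,\ldots,D_k$ with $\gamma_k(m(K))\neq\gamma_k(m(K'))$.
\end{lemma}

\begin{proof}
Let $\G$ be the set of effects $L$ such that $\gamma_k(m(L))=\gamma_k(m(K))$ for all $k$ and all $D_1,\ldots,D_k$. Suppose $L,L'\in\G$, $D\subseteq m(L)$ and $D\nsubseteq m(L')$. Appending $D$ to an arbitrary sequence gives
\[
\gamma_k(m(D))=\gamma_{k+1}(m(L))=\gamma_{k+1}(m(L'))=\gamma_k(m(L')),
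\]
so $D\in\G$. Thus $\G$ is a module containing $K$, and $\gamma_0$ is constant on its margins. Hence $K'\notin\G$.
\end{proof}

Let $S=(S_0,\ldots,S_k)$ be $\pm1$ variables located at $D_0,\ldots,D_k$, with the Markov chain distribution
\[
p_a(\xi)=2^{-k-1}\prod_{j=1}^k(1+a\xi_{j-1}\xi_j).
\]
The conditional expectation of $S_j$ given any other members of $S$ is an odd function of at most two signs, and is therefore linear. So if $f$ is linear in $S$, we may write $f_M=\sum_j\theta_j^MS_j$, where $\theta_j^M=0$ unless $D_j\subseteq M$.

\begin{lemma}\label{lem:chain}
For all small $a>0$ there is a linear $f$ with $\theta_j^{m(D_j)}=\one\{j=0\}$ for every $j$, such that as $a\to0$
\[
a^{-k}\,\Ex S_kf_M\to\gamma_k(M),\qquad a^{-j}\theta_j^M\to\gamma_j(M)-\gamma_{j-1}(M)\quad(j\geq1).
\]
\end{lemma}

\begin{proof}
Put $\theta_j^M=a^j\vartheta_j^M$ and $\Ex fS_j=a^jd_j$; the numbers $d_j$ determine $f$. Since $\Ex S_iS_j=a^{|i-j|}$, the normal equations for $f_M$ are
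\[
\sum_{i\leq j}\vartheta_i^M+\sum_{i>j}a^{2(i-j)}\vartheta_i^M=d_j\qquad\text{whenever }D_j\subseteq M.
\]
Together with $\vartheta_j^{m(D_j)}=\one\{j=0\}$ they form a square linear system in $(\vartheta,d)$. At $a=0$, induction on $j$ shows that its unique solution has $\sum_{i\leq j}\vartheta_i^M=\gamma_j(M)$. The solution is therefore continuous near $a=0$. Finally, $\Ex S_kf_M=a^k\sum_i\vartheta_i^M$.
\end{proof}

\subsection{Feedback Destroys Smoothness}

\begin{proposition}\label{prop:feedback}
If a coding-free collection has a feedback pair, then there is a state space on which it is not regular everywhere and $\lambda_\PP$ is not injective.
\end{proposition}

\begin{proof}
Let $F_1,F_2$ be a feedback pair for the margin $O$, and put
\[
F=F_1\cup F_2,\qquad C=F_1\cap F_2,\qquad B_i=m(F_i),\qquad u(M)=\one\{F\subseteq M\}.
\]
By maximality $m(F)=O$. Also $u(B_i)=0$, since $F\subseteq B_i$ would give $B_i=m(F)$. Consequently no member of $\DD_{B_1}$ or $\DD_{B_2}$ contains $F_1$ or $F_2$.

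We work with located variables $Z$, and now read $\F(D)$ as the functions of $Z[D]$, with $H_M$ defined accordingly. We allow tables of any total mass, and add the effect $\emptyset$ with margin $\emptyset$ and $H_\emptyset=\{0\}$. A basis for the functions of $Z$ is \emph{adapted} if each member $\chi$ has a location, possibly empty, and those located within $D$ span $\F(D)$. Write $m(\chi)$ for the margin assigned to that location. In an adapted basis the map
\[
\log w\longmapsto(\log w_M \bmod H_M)_M
\]
has a square Jacobian $J(w)$, whose $(\chi,\chi')$ entry is the coefficient of $\chi$ in $\Ex_w[\chi'\mid Z[m(\chi)]]$.

It suffices to find $Z$ for which $\det J$ takes both signs. For then $\det J$ vanishes somewhere. The map is also not injective, because a continuous injection of a Euclidean space into one of the same dimension has the same local degree at every point. Both failures pass to $\lambda_\PP$ by Lemma \ref{lem:share}.

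We will repeatedly use the following linear problem. Positive weights $w^M$ are given on the cells of each margin; unless otherwise stated $w^M=w_M$. Given a signed measure $\sigma$, we seek a signed measure $\varphi$ and functions $g_M\in H_M$ such that
\begin{equation}\label{eq:forced}
\varphi_M=w^Mg_M+u(M)\sigma_M\qquad\text{for every margin }M.
\end{equation}
Let $P_M$ be the $w^M$-orthogonal projection of $\F(M)$ on $H_M$. Define $Q\chi=\chi-P_{m(\chi)}\chi$ on an adapted basis. Then \eqref{eq:forced} is equivalent to
\[
\varphi(Q\chi)=u(m(\chi))\,\sigma(Q\chi)\qquad\text{for all }\chi,
\]
so it has a unique solution when $Q$ is invertible. We call $g_{B_1}-g_{B_2}$ the \emph{response} to $\sigma$.

\medskip\noindent\emph{Step 1: a chain with non-zero response.}
The smallest module containing $F_1$ and $F_2$ contains $F$. Since $F\subseteq O$ and $F\nsubseteq B_1$, Lemma \ref{lem:word} gives a sequence with $D_0=F$ and $\gamma_k(B_1)\neq\gamma_k(B_2)$. Take the corresponding chain $S$, with $a>0$ small. One further condition on $a$, excluding only countably many values, is imposed in Step 2.

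For the table $p_a$, the operator $Q$ is invertible, since in the basis of products of signs it is the identity at $a=0$. For $\sigma=p_aS_0$, the function $f$ of Lemma \ref{lem:chain} gives the solution $\varphi=p_af$, $g_M=f_M-u(M)S_0$. The response $d=f_{B_1}-f_{B_2}$ is a non-zero linear function with $\Ex[d\mid S[C]]=0$. It therefore involves some variable outside $S[C]$. Calling a value of $S[C]$ a \emph{context}, we conclude that $d$ vanishes identically on no context.

Let $d_\xi$ be the response to the point mass $\delta_\xi$. Draw an arrow $c\to c'$ between contexts, possibly equal, if $d_\xi$ is not identically zero on $c'$ for some cell $\xi$ in $c$. By linearity every context receives an arrow. Choose a shortest directed cycle $c_1,\ldots,c_r$, with cells $\xi^1,\ldots,\xi^r$ witnessing its arrows.

Let $y=\pm d_{\xi^i}$ on $c_{i+1}$, with indices modulo $r$, and let $y=0$ on the other contexts. Put
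\[
\Psi_{i'i}=\Ex_{p_a}[\,y\,\one_{c_{i'}}\,d_{\xi^i}].
\]
A shortest cycle has no chords, so this entry is non-zero exactly when $i'\equiv i+1$. Choose the signs in $y$ so that
\begin{equation}\label{eq:psi}
\det(-\Psi)<0.
\end{equation}

\medskip\noindent\emph{Step 2: two nearly equal variables.}
For $i=1,2$, adjoin a variable $U_i=(T_i,I_i,W_i)$ located at $F_i$, where $T_i=\pm1$, $I_i\in\{1,\ldots,n\}$ and $W_i\in\{0,1\}$. Number the values of $(T_i,I_i)$ as $N_i\in\{1,\ldots,2n\}$, with those having $T_i=-1$ first.

Cells with $(W_1,W_2)\neq(1,1)$ are called \emph{main}, and the rest \emph{outer}. Until Step 4, problem \eqref{eq:forced} is posed on the main cells only. Give them the weights
\[
w=\tfrac13\,p_a(S)\,\{1+tT_1y(S)\}\;\pi_\eta(T_1,T_2)\,\pi_\eta(I_1,I_2).
\]
Here $t\geq0$ is small, and $\pi_\eta$ is the mixture, in proportions $1-\eta$ and $\eta$, of the uniform distribution on the diagonal and the uniform distribution on all pairs.

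For $1\leq l<2n$ and $1\leq i\leq r$, the \emph{link} $e=(l,i)$ is the outer cell with
\[
S=\xi^i,\qquad N_1=l+1,\qquad N_2=l.
\]
Each link will receive weight $s$, where $0\leq s\leq\sqrt\eta$. Accordingly, put $w^M=w_M$ if $F\subseteq M$, and $w^M=w_M+s\sum_e(\delta_e)_M$ otherwise.

Use the basis of products $S_A\rho$, where $S_A=\prod_{j\in A}S_j$. The factor $\rho$ runs through a basis of functions of $(U_1,U_2)$ consisting of the constant, functions of $U_1$, functions of $U_2$, and further functions located at $F$. We claim that as $\eta\to0$, uniformly in $s$, the operator $Q$ has a limit $Q_0(n,a,t)$. We claim also that this limit is rational in $(a,t)$ for fixed $y$, with no poles for small $a$ and $t$, and that $\det Q_0(n,0,0)=1$.

If $F\nsubseteq M$, the weights $w^M$ have positive limits, so $P_M$ converges. Suppose $F\subseteq M$. By Cramer's rule and the Cauchy--Binet formula, a weighted least squares projection is an average of finitely many fixed interpolation operators. The weight of each is proportional to a fixed positive constant times a product of cell weights \citep{bt90}. Here every cell weight has the form $\eta^j\{q(a,t)+O(\eta)\}$, with $q$ a positive polynomial. Retaining the terms of lowest order gives a rational limit.

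At $a=t=s=0$, the variables $S$ are uniform and independent of $(U_1,U_2)$. Hence $\chi\mapsto P_{m(\chi)}\chi$ preserves each space $S_A\cdot\{\text{functions of }U_1,U_2\}$. Within that space it sends the constant factor to zero, and sends factors located at $F$ to additive ones. It sends a factor depending on $U_1$ to a function of $U_2$, and conversely.

Let $K$ be the location of $S_A$. A non-constant image of a $U_1$-factor requires $K\cup F_2\in\DD_{m(K\cup F_1)}$. This and the symmetric condition cannot both hold, since they would make $m(K\cup F_1)$ and $m(K\cup F_2)$ distinct, yet both equal to $m(K\cup F)$. So the map is nilpotent and $\det Q=1$ for every $\eta$. This proves the claims.

We may therefore require of $a$ that $\det Q_0(n,a,0)\neq0$ for every $n$; this condition does not involve $y$. With $a$ and $y$ fixed, all small $t$ outside a countable set satisfy $\det Q_0(n,a,t)\neq0$ for every $n$. We consider only these $t$. For each of them and each $n$, the solution $\varphi$ of \eqref{eq:forced} converges as $\eta\to0$, and so do $g_{B_1}$ and $g_{B_2}$. The limits do not depend on $s$.

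The functions $g_{B_i}\in H_{B_i}$ depend on $S$ alone. This lets us compute the limiting response independently of $n$. If $s=0$, the pair $(I_1,I_2)$ is independent of the other variables. Summing \eqref{eq:forced} over this pair, and replacing each $g_M$ by its average, gives a solution of \eqref{eq:forced} for $n=1$ with the same $g_{B_i}$. So the limiting response is
\[
R_t(\bar\sigma),
\]
where $\bar\sigma$ is $\sigma$ summed over $(I_1,I_2)$, and the linear map $R_t$ is the limiting response for $n=1$. If $t=0$, we can sum over all of $(U_1,U_2)$ in the same way. Since $R_t$ is rational in $t$ and has no pole at zero, for each fixed $\bar\sigma$
\begin{equation}\label{eq:resp}
R_t(\bar\sigma)=d_\xi+O(t)\qquad\text{if the $S$-margin of $\bar\sigma$ is $\delta_\xi$.}
\end{equation}

\medskip\noindent\emph{Step 3: magnification along the links.}
Let $e^{10},e^{01},e^{00}$ be the main cells obtained from a link $e$ by changing $(W_1,W_2)$, and put
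\[
\sigma_e=\delta_{e^{10}}+\delta_{e^{01}}-\delta_{e^{00}}.
\]
Then $\sigma_e$ and $\delta_e$ have the same $M$-margin whenever $F\nsubseteq M$. For a vector $j=(j_e)$, solve \eqref{eq:forced} with $\sigma=\sum_ej_e\sigma_e$. Define a square matrix $Y$ by $(Yj)_e=\sigma_e(g_O)$. We will choose $t,n,\eta$ so that
\begin{equation}\label{eq:neg}
\det(\Id-sY)<0\qquad\text{at }s=\sqrt\eta.
\end{equation}

The function $g_O\in H_O$ is determined by
\[
G_\eta(g_O,h)=(\varphi-\sigma)(h),\qquad h\in H_O,
\]
where $G_\eta=G_0+\eta G_1+O(\eta^2)$ is the inner product defined by $w$. The null space $\N$ of $G_0$ in $H_O$ consists of the functions which vanish whenever $N_1=N_2$.

Since $F_1$ and $F_2$ are maximal in $\DD_O$, every element of $H_O$ has the form
\[
h_0(S)+h_1(S[F_1],U_1)+h_2(S[F_2],U_2).
\]
If this vanishes for $N_1=N_2$, then $h_1$ and $h_2$ do not depend on $W_1$ and $W_2$. Their increments in $N_1$ and $N_2$ are opposite, and so depend on $S$ only through $S[C]$. Thus
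\[
\N=\{\,b(S[C],N_1)-b(S[C],N_2) : b\text{ arbitrary}\,\}.
\]
The form $G_1$ is positive definite on $\N$, because changes in just one of $T$ and $I$ connect all $2n$ values of $N$. Functions in $\N$ supported on different contexts are $G_1$-orthogonal. Block inversion of $G_\eta$ now shows that $\eta g_O$ converges to the element $\psi\in\N$ satisfying
\[
G_1(\psi,h)=\lim(\varphi-\sigma)(h),\qquad h\in\N.
\]

For $e=(l,i)$, define
\[
\rho_e=\one_{c_i}\big(\one\{N_1>l\}-\one\{N_2>l\}\big).
\]
These functions form a basis for the part of $\N$ supported on $c_1,\ldots,c_r$, and $\sigma_{e'}(\rho_e)=\one\{e=e'\}$. Let $\Gamma$ be their Gram matrix under $G_1$, and define $\LL$ by $(\LL j)_e=\lim\varphi(\rho_e)$. Then
\begin{equation}\label{eq:Y}
\eta Y\to\Gamma^{-1}(\LL-\Id).
\end{equation}

To compute $\LL$, apply \eqref{eq:forced} in the margin $B_1$ to the first term of $\rho_e$, and in $B_2$ to the second. As $\eta\to0$, both $(S,N_1)$ and $(S,N_2)$ have limiting distribution $p_a(S)\{1+tTy(S)\}/(2n)$. The terms without a factor $t$ cancel, because the limits of $\Ex_{p_a}[\one_{c_i}g_{B_1}]$ and $\Ex_{p_a}[\one_{c_i}g_{B_2}]$ both equal $\lim\varphi(\one_{c_i})$. What remains is
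\[
(\LL j)_{(l,i)}=t\,b_l\,\Ex_{p_a}[\,y\,\one_{c_i}R_t(\bar\sigma)],\qquad b_l=\frac{\min(l,2n-l)}{2n},
\]
where $b_l$ is the mean of $T\one\{N>l\}$ for uniform $N$. Note that $\sum_lb_l=n/2$.

The range of $\LL$ lies in the span of the $r$ vectors $j^{i}$ given by $j^{i}_{(l,i')}=b_l\one\{i'=i\}$. For $j=j^{i}$, the measure $\bar\sigma$ is $n/2$ times a convex combination of three measures, one for each value of $(T_1,T_2)$ occurring on a link. These three do not depend on $n$, and each has $S$-margin $\delta_{\xi^i}$. By \eqref{eq:resp},
\[
\det(\Id-\LL)=\det\Big(\Id_r-\frac{nt}{2}\{\Psi+O(t)\}\Big),
\]
with the error term uniform in $n$. By \eqref{eq:psi}, this is negative if we first take $t>0$ small and then $n$ large.

At $s=\sqrt\eta$, \eqref{eq:Y} gives $\sqrt\eta\,(\Id-sY)\to\Gamma^{-1}(\Id-\LL)$. So we can fix $\eta$ such that \eqref{eq:neg} holds and $Q$ is invertible for all $0\leq s\leq\sqrt\eta$. For this fixed $\eta$, $\det(\Id-sY)$ is positive when $s$ is close to zero.

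\medskip\noindent\emph{Step 4: a strictly positive table.}
An outer cell consists of a value $\omega$ of $Z[F]$, together with values of those $S_j$ not located within $F$. Distinct links have distinct $\omega$. For each outer $\omega$ choose reference values $\xi_j^\omega$ of the latter variables, taking those of the link if $\omega$ belongs to one.

Give an outer cell the weight $s_\omega\varepsilon^\nu$, where $\nu$ is the number of its departures from the reference values. Here $s_\omega=s$ if $\omega$ belongs to a link, and $s_\omega=\varepsilon$ otherwise. For $s,\varepsilon>0$ the whole table is now strictly positive.

Extend the basis functions of Step 2 to the outer cells by requiring that they have no $W_1W_2$ interaction. Call them main functions. Complete them to an adapted basis by adding
\[
\chi_{\omega,A}=\one\{Z[F]=\omega\}\prod_{j\in A}\one\{S_j\neq\xi_j^\omega\},\qquad A\subseteq\{j:D_j\nsubseteq F\},
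\]
located at $F\cup\bigcup_{j\in A}D_j$. Call $\chi_{\omega,A}$ a link function if $A=\emptyset$ and $\omega$ belongs to a link, and \emph{idle} otherwise.

Let $\varepsilon\to0$; all conditional probabilities given a margin converge. The conditional expectation of an idle function given $Z[M]$ is the function itself if it is located within $M$. Otherwise it tends to zero. Indeed, if $F\nsubseteq M$ then the support of the function has vanishing weight, while the $M$-cells do not. If $F\subseteq M$ then some $S_j$, $j\in A$, is unobserved, and is unlikely to depart from its reference value. So the idle columns of $J$ tend to the corresponding unit vectors, and we may delete the idle rows and columns.

Describe a combination $f$ of main and link functions by its restriction $f^0$ to the main cells and the numbers $j_e=sf(e)$. This change of coordinates has positive determinant. Put $\sigma=\sum_ej_e\sigma_e$ and $\varphi=wf^0+\sigma$. On the $M$-cells arising from main cells, $\Ex[f\mid Z[M]]$ converges to
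\[
g_M=\{\varphi_M-u(M)\sigma_M\}/w^M .
\]
The main rows of the limiting Jacobian therefore vanish exactly when \eqref{eq:forced} holds. In particular its main block $J_{11}$ is invertible for every $s\in(0,\sqrt\eta]$, and by continuity $\det J_{11}$ has constant sign.

The coefficient of the link function of $e$ in a function $h$ is $h(e)-\sigma_e(h)$. That link function has margin $O$, so its row converges to $j_e/s-\sigma_e(g_O)$. The Schur complement of $J_{11}$ is thus $s^{-1}\Id-Y$, and
\[
\sgn\lim_{\varepsilon\to0}\det J=\sgn\det J_{11}\cdot\sgn\det(\Id-sY).
\]
By Step 3 the right-hand side takes both signs as $s$ varies. Hence so does $\det J$, for small $\varepsilon>0$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:free}}\label{sec:end}

Let $\PP$ be a complete collection which is not reducible. Choose a module $\SSS$ which is minimal among those that are not reducible, and divide it into blocks as in Lemma \ref{lem:greedy}. There are at least two blocks, and no cycle among them. We need two further facts.
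\begin{itemize}
\item[(A)] A module contained in $\SSS$ which meets two blocks is equal to $\SSS$.
\item[(B)] No $L\in\SSS$ is contained in all the margins of $\SSS$. Consequently $\inp(\SSS)$ is closed under taking non-empty subsets.
\end{itemize}
The first holds because proper sub-modules are reducible. If the second failed, $\SSS\setminus\{L\}$ would be a module, hence reducible, and it would form a cycle with $\{L\}$.

\medskip\noindent\emph{Case 1: for some block $\A$, there are $L\in\A$ and $K\in\inp(\A)$ with $L\subset K$.}
By (B), $K$ lies in $\SSS$, and so in a different block from $L$. Effects sharing a margin form a cycle, so $m(K)\neq m(L)$. As $L\subset K\subseteq m(L)$, this case cannot arise for a coding-free collection.

By (A) and (B), Lemma \ref{lem:word} applies to the pair $K,L$ with $D_0=L$. It gives a sequence $D_1,\ldots,D_{k-1}$ with $\gamma_{k-1}(m(K))\neq\gamma_{k-1}(m(L))$. Append $D_k=K$, so that $\gamma_k(m(L))\neq\gamma_{k-1}(m(L))$. Lemmas \ref{lem:share} and \ref{lem:chain} provide a positive distribution and a function $f$ such that, in the sum-to-zero coding,
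\[
\Pi_Df_{m(D)}=0\quad(D\neq L),\qquad\Pi_Lf_{m(L)}=S_0,\qquad\Pi_Kf_{m(L)}\neq0.
\]

Choose a linear functional $\alpha$ on $E_K$ with $\alpha(\Pi_Kf_{m(L)})=1$. Replace $E_K$ by $\{h+\alpha(h)S_0:h\in E_K\}$. Since $S_0\in E_L$ and $L\subset K$, this is again a coding. The new projection for $L$ is $\Pi_L-\alpha(\Pi_K\,\cdot)S_0$, and all other projections keep their kernels. In the new coding, the non-constant function $f$ satisfies \eqref{eq:ker} for every effect. So $\PP$ is not regular.

\medskip\noindent\emph{Case 2: for every block $\A$, the family $\inp(\A)$ is closed under taking non-empty subsets.}
This holds whenever Case 1 does not, since a non-empty subset of an input of $\A$ lies in $\sco(\A)$.

Suppose that those maximal elements of $\inp(\A)$ which lie in $\SSS$ all belong to one block $\B$. Then $\B$ covers $\A$, because the other maximal elements lie in $\inp(\SSS)$. If there are none in $\SSS$, every other block covers $\A$. Not every block is covered by another, as there would then be a cycle. So some block $\A$ has maximal inputs $F_1,F_2$ lying in two different blocks.

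The union $F=F_1\cup F_2$ is contained in every margin of $\A$ and is not an input, so $F\in\A$. Moreover $F$ is outside the scope of the block containing $F_i$. Otherwise $F$ would be an input of that block, and so would its subset $F_i$.

We now pass to a coding-free collection $\PP^*$. If $\PP$ is coding-free, take $\PP^*=\PP$. Otherwise put
\[
m^*(L)=L\cup\bigcup_{K\in\inp(\B)}K\quad\text{for $L$ in a block $\B$},\qquad m^*(L)=L\quad\text{for }L\notin\SSS.
\]
For $L\in\B$ we have $m^*(L)\subseteq m(L)$, so each block remains a module with the same inputs and scope. If $L\subseteq K\subseteq m^*(L)$ with $L\in\B$, then $K$ is not an input of $\B$. Hence $K\in\B$ and $m^*(K)=m^*(L)$, which shows that $\PP^*$ is coding-free.

We claim that $F_1,F_2$ is a feedback pair of $\PP^*$ for the margin $O=m^*(F)$. Since $F\nsubseteq m^*(F_i)$, we have $F_i\in\DD_O$. If $F_i\subsetneq D\subseteq O$, then $D\in\A$ by the maximality of $F_i$. Then $D\cup F$ is contained in both $m^*(D)$ and $O$, so $m^*(D)=m^*(D\cup F)=O$. Thus each $F_i$ is maximal in $\DD_O$.

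Let $\G\subseteq\SSS$ be the smallest module of $\PP^*$ containing $F_1$ and $F_2$. The union of the blocks which meet $\G$ is a module of $\PP^*$. It is also a module of $\PP$, because the blocks have the same inputs in both collections. By (A) it equals $\SSS$, so $\G$ meets $\A$. Now $F$ is contained in every margin of $\A$ but not in $m^*(F_1)$, and hence $F\in\G$. This proves the claim.

If $\PP$ is coding-free, we have shown that it has a feedback pair. This is the implication (e)$\Rightarrow$(a) of Theorem \ref{thm:free}. Proposition \ref{prop:suff} gives (a)$\Rightarrow$(b), and (b) implies (c) and (d). Each of these implies (e) by Proposition \ref{prop:feedback}. Theorem \ref{thm:free} is proved, and with it Theorem \ref{thm:main} for coding-free collections.

Finally, suppose that $\PP$ is not coding-free. By Proposition \ref{prop:feedback}, there are $p$ and a non-zero $f$ with mean zero which satisfies \eqref{eq:ker} for $\PP^*$. Assume for a contradiction that $\PP$ is regular at $p$.

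Each block $\B$ is reducible in $\PP^*$. To see this, merge the effects sharing a margin, and absorb these groups in order of the size of their margins, as in Example \ref{ex:red}. By Proposition \ref{prop:suff}(i), the functions $f_{m^*(L)}$, $L\in\B$, have a common value $g_\B\in H(\inp\B)$. Then $f-g_\B$ is orthogonal to $H(\sco\B)$, so $f_{m(L)}=g_\B$ for $L\in\B$. Thus $f$ satisfies \eqref{eq:ker} for $\PP$ and all $L\in\SSS$. Lemma \ref{lem:dim} gives
\[
f\in H(\inp\SSS)\oplus H(\sco\SSS)^\perp .
\]

For $L\notin\SSS$ we have $m^*(L)=L$, and so $f_L\in\sum_{K\subsetneq L}\F(K)$. If $f_K=0$ for all $K\subsetneq L$, then $f_L$ is also orthogonal to this space, and therefore $f_L=0$. By (B) and induction on $|L|$, we obtain $f_L=0$ for all $L\in\inp(\SSS)$. The display then shows that $f$ is orthogonal to $H(\sco\SSS)$, so $f_L=0$ for all $L\in\SSS$. The same induction now extends to every effect, and gives $f=f_V=0$. This contradiction shows that $\PP$ is not regular at $p$, and completes the proof of Theorem \ref{thm:main}. \qed

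\end{document}
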